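# Choice of the Ridge Matrix for a Normal Precision Matrix under Invariant Quadratic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider how to choose the ridge matrix when the precision matrix of a $p$-variate normal distribution is estimated from $n$ observations under the invariant quadratic loss. The benchmark is an oracle which knows the covariance matrix and picks the best diagonal ridge matrix and the best multiplier for the sample at hand. If $p\to\infty$ and $n^2/(p\log p)\to\infty$, one estimator attains the risk of this oracle up to $o(p)$, uniformly over all positive definite covariance matrices. If $n=O(\sqrt p)$, no estimator does so, even when all eigenvalues lie between 1 and 10. The upper bound follows from a general selection theorem for rationally parametrized families of nonnegative definite estimators. For lists of $M$ fixed nonnegative definite candidates, with $n\to\infty$ and $n/p\to0$, the worst excess risk is $o(p)$ exactly when $\log M=o(n^2)$. Our estimator is symmetric and is defined by an exhaustive search. In the diagonal problem it can be taken nonnegative definite if $n^3/(p^2\log p)\to\infty$.

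*Key words and phrases:* Aggregation, high dimension, invariant loss, minimax regret, nonlinear shrinkage, oracle inequality, precision matrix, ridge estimator, singular Wishart distribution.

## 1 Introduction

When the dimension is comparable with the sample size or exceeds it, a ridge matrix is commonly added to the sample covariance matrix before inversion. Kubokawa and Srivastava (2008) obtained exact dominance results for particular ridge functions. Kubokawa and Inoue (2012) asked how a general ridge function should be chosen, and approached the question through formal expansions of the risk under invariant losses. Their expansions show that the ridge matrix affects the leading term of the risk. They require conditions on the covariance matrix, and they evaluate a given ridge function without finding the best one.

Optimal choices are known for other ingredients of a shrinkage estimator. Ledoit and Wolf (2004, 2012) optimized linear and nonlinear functions of the sample eigenvalues. For the precision matrix, Bodnar and Parolya (2024) and Bodnar, Derumigny and Parolya (2026) optimized the coefficients of ridge-type and higher-order shrinkage estimators. These results mainly concern dimensions proportional to the sample size, under spectral conditions, and the target or the coordinate system is specified in advance. Choosing even a diagonal ridge matrix involves one tuning parameter for each variable, so that there may be far more tuning parameters than observations.

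To state the problem, let the columns of $X=(x_1,\ldots,x_n)$ be independent $\mathcal N_p(0,\Sigma)$ vectors, and let $V=XX'$. An unknown mean can be removed at the cost of one observation. A symmetric estimator $\widehat\Omega$ of $\Sigma^{-1}$ is evaluated by $R(\Sigma,\widehat\Omega)=E[L(\Sigma,\widehat\Omega)]$, where
$$
L(\Sigma,\Omega)=\mathrm{tr}[(\Omega\Sigma-I)^2]=\|\Sigma^{1/2}\Omega\Sigma^{1/2}-I\|^2 \tag{1.1}
$$
and $\|\cdot\|$ is the Frobenius norm. The zero matrix has loss $p$, so first-order optimality means an excess risk of $o(p)$. For diagonal ridge matrices the minimax regret is
$$
\rho(n,p)=\inf_{\widehat\Omega}\sup_{\Sigma>0}\Big\{R(\Sigma,\widehat\Omega)-E\Big[\inf_{c>0,\ \Lambda>0\text{ diagonal}}L\big(\Sigma,c(V+\Lambda)^{-1}\big)\Big]\Big\}. \tag{1.2}
$$
Since the infimum is inside the expectation, the benchmark is at least as good as every data-driven choice of $c$ and $\Lambda$.

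In the regime $n\asymp p^\delta$ considered by Kubokawa and Inoue, we show that $\rho(n,p)=o(p)$ if and only if $\delta>1/2$. More generally, when $p\ge n$, a ridge matrix with $k$ linear parameters can be tuned whenever $k\log p=o(n^2)$. Nothing is assumed about $\Sigma$. In particular, it need not be close to the family of ridge matrices.

The order $n^2$ differs from what the usual theory suggests. In regression, competing with $M$ candidates costs an excess risk of order $(\log M)/n$ (Tsybakov, 2003). Learning a normal graphical model with $k$ parameters in total variation requires $k=o(n)$ (Devroye, Mehrabian and Reddad, 2020). The loss (1.1), on the other hand, can be estimated from pairs of observations, much as $\mathrm{tr}[\Sigma^2]$ is estimated in Srivastava (2005).

The difficulty is that the pairs do not behave like $n^2$ independent observations. A large family may contain a candidate with an enormous error in a direction orthogonal to the whole sample. We show that errors which escape validation have low rank. We therefore select by a criterion which ignores low-rank errors, and remove them afterwards with fresh observations. Both steps use ideas from matrix sketching: estimation of residual norms by bilinear sketches (Andoni and Nguyen, 2013), and low-rank reconstruction (Clarkson and Woodruff, 2009; Gittens and Mahoney, 2016; Tropp, Yurtsever, Udell and Cevher, 2017). Here the first is needed with failure probability exponentially small in $n^2$.

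Section 2 gives the general selection theorem. Section 3 treats ridge estimators based on the whole sample and proves the lower bound. Section 4 shows that there is no counterpart for the covariance matrix when $p$ exceeds $n$ by a fixed proportion. Examples and remarks follow in Sections 5 and 6, and the probabilistic lemmas are proved in the appendix.

## 2 A Unified Result in Selection under Quadratic Loss

Let $N=\min(n,p)$. We consider families $\mathcal F$ of $p\times p$ matrices satisfying the following condition.

**(A1)** $\mathcal F$ consists of nonnegative definite matrices and is a union of at most $M$ sets $\{P(\theta)/Q(\theta):\theta\in\Theta\}$. Here $\Theta$ is a nonrandom open subset of $\mathbb R^k$. The entries of $P$ and the scalar $Q$ are polynomials of degree at most $D\ge1$, and $Q$ does not vanish on $\Theta$.

The case $k=0$ is a list of $M$ matrices. The complexity of the family is
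$$K=1+\log M+k\log(pD).$$
For a constant $C_\varepsilon$, we assume one of the following.

**(A2-1)** $N^2\ge C_\varepsilon K$.

**(A2-2)** $N^3\ge C_\varepsilon\,p\,(K+N)$.

**Theorem 1** *For each $0<\varepsilon<1$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, with the following property. Let $\mathcal F$ satisfy* (A1), *with coefficients which are measurable functions of the first $\lceil(1-\varepsilon)n\rceil$ observations. Under* (A2-1), *there is a symmetric estimator $\widehat\Omega$ such that*
$$
R(\Sigma,\widehat\Omega)\le E\Big[\inf_{\Omega\in\mathcal F}L(\Sigma,\Omega)\Big]+\varepsilon p\qquad\text{for all }\Sigma>0. \tag{2.1}
$$
*Under* (A2-2), *the estimator can be taken nonnegative definite.*

Since the loss is convex, $\widehat\Omega$ may be replaced by $E[\widehat\Omega\mid V]$.

We use the following notation. The letter $C$ denotes absolute constants, and $\|\cdot\|_{op}$ is the operator norm. Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are in decreasing order. For $A\ge0$, the matrix $A\wedge\tau$ is obtained by replacing each $\lambda_i$ with $\min(\lambda_i,\tau)$. For any matrix $S$ and any $A\ge0$, put
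$$
f_j(S)=\Big\{\sum_{i>j}\sigma_i(S)^2\Big\}^{1/2},\qquad g_j(A)=\sum_{i>j}\lambda_i(A),\qquad \ell_j(A)=f_j(A)^2-2g_j(A)+p.
$$
Thus $f_j(S)$ is the distance from $S$ to the matrices of rank at most $j$. Also $\ell_j(A)=\|A_0-I\|^2$, where $A_0$ is $A$ with its $j$ largest eigenvalues set to zero.

It suffices to prove (2.1) with $C\varepsilon p$ in place of $\varepsilon p$, when $1/\varepsilon$ is a sufficiently large integer. Let $0<b\le\varepsilon^{20}N$, with $b/N$ depending only on $\varepsilon$, and define
$$
m=\lfloor\varepsilon^{11}b/2\rfloor,\qquad s=\lfloor\varepsilon^2b\rfloor,\qquad
r=\begin{cases}\lfloor\varepsilon^{18}b\rfloor&\text{under (A2-1)},\\ \lfloor\varepsilon^{18}b^2/p\rfloor&\text{under (A2-2)}.\end{cases}
$$
Let $q=15\varepsilon^{-4}r$ and $t=\varepsilon^2mr$. By increasing $C_\varepsilon$ we can make $r$, $m$ and $t/K$ as large as we wish. Then
$$
r\ge\varepsilon^{18}b^2/(2p),\qquad m^2\le\varepsilon^4pr,\qquad q\le\varepsilon^2m. \tag{2.2}
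$$
Divide the last $h=5m+s$ observations into five $p\times m$ matrices $Y_1,\ldots,Y_5$ and one $p\times s$ matrix $Z$. The estimator is constructed in three steps.

*Step 1 (selection).* For a candidate $\Omega$, let
$$
\hat f=f_{5r}(Y_1'\Omega Y_2)/m,\qquad \hat g=\lambda_{\lceil m/2\rceil}(Y_1'\Omega Y_1),\qquad \hat\ell(\Omega)=\hat f^{\,2}-2\hat g+p.
$$
Among the members of $\mathcal F\cup\{0\}$ satisfying
$$
\lambda_{5r}(Y_1'\Omega Y_1)\le3p, \tag{2.3}
$$
choose $\Omega_1$ with $\hat\ell(\Omega_1)$ within 1 of the infimum. To make the choice measurable, we restrict the search to rational $\theta$. By continuity, this does not change the infima of $L$ and $\ell_r$ over $\mathcal F$.

*Step 2 (removal of low-rank errors).* Under (A2-1), let $\Omega_2$ be the symmetric part of
$$\Omega_1-\Omega_1Y_3(Z'\Omega_1Y_3)^+Z'\Omega_1,$$
where $+$ denotes the Moore-Penrose inverse. Under (A2-2), let
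$$\Omega_2=\Omega_1-\Omega_1Z(Z'\Omega_1Z)^+Z'\Omega_1\ge0.$$

*Step 3 (final check).* Put $\widehat\Omega=\Omega_2$ if $\|Y_4'\Omega_2Y_5\|^2\le9m^2p$, and $\widehat\Omega=0$ otherwise.

All three steps commute with the transformation $x\mapsto\Sigma^{-1/2}x$, $\Omega\mapsto A=\Sigma^{1/2}\Omega\Sigma^{1/2}$, which preserves (A1). In the analysis we therefore take $\Sigma=I$ and write $A$ for $\Omega$. We also condition on the first $n-h$ observations, so that $\mathcal F$ is fixed.

**Lemma 1** *With probability at least $1-\varepsilon$, the following hold simultaneously for all $A\in\mathcal F\cup\{0\}$, where $\bar A=A\wedge p$.*

(a) $f_{4r}(Y_1'\bar AY_2)/m\le(1+C\varepsilon)f_r(\bar A)+C$.

(b) $f_q(\bar A)\le(1+C\varepsilon)f_{15r}(Y_1'\bar AY_2)/m+C$.

(c) *For $j=r$ and $j=q$, all but at most $3j$ eigenvalues of $Y_1'\bar AY_1$ lie within $C\varepsilon\sqrt p\,f_j(\bar A)+C$ of $g_j(\bar A)$.*

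(d) $\lambda_{10r}(\bar A)\le4\lambda_{5r}(Y_1'\bar AY_1)/m+C$.

**Lemma 2** *If Step 2 is applied to a fixed $A_1\ge0$ with $f_q(A_1)\le3\sqrt p$, its output satisfies $E\|A_2-I\|^2\le\ell_q(A_1)+C\varepsilon p$.*

**Proof of Theorem 1.** We first work on the event of Lemma 1.

We begin by showing that the criterion does not overestimate the loss of a good candidate. Let $A\in\mathcal F$ satisfy $\ell_r(A)\le p$. Then $f_r(A)\le2\sqrt p$ and $g_r(A)\le2p$. In particular $\lambda_{r+1}(A)<p$. Hence $A-\bar A$ has rank at most $r$, and $f_r$ and $g_r$ take the same values at $A$ and $\bar A$. By (a),
$$\hat f\le(1+C\varepsilon)f_r(A)+C.$$
By (c) and interlacing, all but at most $4r$ eigenvalues of $Y_1'AY_1$ lie within $C\varepsilon p$ of $g_r(A)$. Thus $A$ satisfies (2.3), and $\hat\ell(A)\le\ell_r(A)+C\varepsilon p$. Since $\hat\ell(0)=p$, the selected matrix satisfies $\hat\ell(A_1)\le p+1$ and
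$$
\hat\ell(A_1)\le\ell^*+C\varepsilon p,\qquad \ell^*=\min\Big\{p,\ \inf_{A\in\mathcal F}\ell_r(A)\Big\}. \tag{2.4}
$$

We next show that $A_1$ is good apart from an error of rank $q$. For this matrix, (2.3) gives $\hat g\le3p$, so that $\hat f^{\,2}\le6p+1$. Since $\bar A_1\le A_1$, (2.3) and (d) give $\lambda_{10r}(\bar A_1)<p$. Hence $A_1-\bar A_1$ has rank at most $10r$, and $f_{15r}(Y_1'\bar A_1Y_2)\le m\hat f$. By (b),
$$
f_q(A_1)=f_q(\bar A_1)\le(1+C\varepsilon)\hat f+C\le3\sqrt p.
$$
By (c), at most $3q+10r<m/4$ eigenvalues of $Y_1'A_1Y_1$ differ from $g_q(A_1)$ by more than $C\varepsilon p$. Therefore $|\hat g-g_q(A_1)|\le C\varepsilon p$, and $\ell_q(A_1)\le\hat\ell(A_1)+C\varepsilon p$. Lemma 2 and (2.4) now yield
$$
E\big[\|A_2-I\|^2\mid Y_1,Y_2\big]\le\ell^*+C\varepsilon p. \tag{2.5}
$$

Finally, consider Step 3 for an arbitrary $A_2\neq0$; it has no effect when $A_2=0$. Write
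$$
w=\frac{\|Y_4'A_2Y_5\|^2}{m^2\|A_2\|^2}=\frac{\|A_2Y_5\|^2}{m\|A_2\|^2}\cdot\frac{\|Y_4'A_2Y_5\|^2}{m\|A_2Y_5\|^2}.
$$
The first factor, and the second given $Y_5$, are convex combinations of $\chi^2_m/m$ variables. Hence $E[w]=1$, $Var(w)\le C/m$ and $E[1/w]\le2$.

If $\|A_2-I\|^2\le p$, rejection requires $w>9/4$, which has probability at most $C/m$. If $\|A_2-I\|^2>p$, rejection reduces the loss. In either case the probability of acceptance is at most $18p/\|A_2\|^2$. The conditional expected loss of $\widehat\Omega$ given $A_2$ is therefore at most
$$\min\{\|A_2-I\|^2+Cp/m,\ 39p\}.$$
We use the first bound with (2.5) on the event of Lemma 1, and the second on its complement. This gives
$$
R(\Sigma,\widehat\Omega)\le E[\ell^*]+C\varepsilon p. \tag{2.6}
$$
Since $\ell_r(A)\le\|A-I\|^2+r$, the theorem follows on taking $b=\varepsilon^{20}N$. ■

Note that (2.6) holds whenever $\mathcal F$ depends only on the first $n-h$ observations.

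## 3 Choice of the Ridge Matrix

### 3.1 Case of attainable oracle risk

Theorem 1 sets aside a small part of the sample. Without conditions on $\Sigma$, it is not evident that this is harmless, because deleting a few observations can change an inverse by an arbitrarily large amount. The next theorem uses the whole sample in the benchmark.

**Theorem 2** *For each $0<\varepsilon<1$ there is a constant $C_\varepsilon$ with the following property. Let $\mathcal G$ be a nonrandom family of positive definite matrices satisfying* (A1) *with $k\ge1$. Under* (A2-1), *there is a symmetric estimator such that*
$$
R(\Sigma,\widehat\Omega)\le E\Big[\inf_{c>0,\ \Lambda\in\mathcal G}L\big(\Sigma,c(V+\Lambda)^{-1}\big)\Big]+\varepsilon p\qquad\text{for all }\Sigma>0.
$$
*Under* (A2-2), *the estimator can be taken nonnegative definite.*

For the proof, let $Y$ contain the last $h$ observations, and let $V_0=V-YY'$. By Cramer's rule, the family
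$$\mathcal F=\{c(V_0+\Lambda)^{-1}:c>0,\ \Lambda\in\mathcal G\}$$
satisfies (A1) with complexity at most $CK$. We again transform to $\Sigma=I$. Put $\tau=\varepsilon^9\sqrt{p/r}$. The definitions and (2.2) give
$$
r\tau^2=\varepsilon^{18}p,\qquad h\tau\le3\varepsilon^2p,\qquad \varepsilon^{-10}\le\tau\le p. \tag{3.1}
$$

**Lemma 3** *With probability at least $1-\varepsilon$, the following hold for all $A\in\mathcal F$ such that $B=A\wedge\tau$ satisfies $\mathrm{tr}\,B\ge\varepsilon p/4$.*

(a) *At most $\varepsilon^2r$ eigenvalues of $Y'BY$ are less than $\varepsilon p/20$.*

(b) $\|BY\|^2\le Ch(\|B\|^2+p)$.

(c) *At most $\varepsilon^2r$ eigenvalues of $Y'B^2Y$ exceed $C(\|B\|^2+h\tau^2)$.*

**Proof of Theorem 2.** Work on the event of Lemma 3. For any $c$ and $\Lambda$, let $A=c(V_0+\Lambda)^{-1}$ and $A_*=c(V+\Lambda)^{-1}\le A$. Suppose that
$$
\|A_*-I\|^2\le(1-\varepsilon)p, \tag{3.2}
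$$
and that
$$
\text{at most } r/2 \text{ eigenvalues of } A_* \text{ exceed } \tau/2. \tag{3.3}
$$
We shall show that
$$
\ell_r(A)\le\|A_*-I\|^2+C\varepsilon p. \tag{3.4}
$$

By (3.2), $\|A_*\|^2\le4p$ and $\mathrm{tr}\,A_*\ge\varepsilon p/2$. Thus, for $B=A\wedge\tau$,
$$
\mathrm{tr}\,B\ge\mathrm{tr}[A_*\wedge\tau]\ge\mathrm{tr}\,A_*-\|A_*\|^2/\tau\ge\varepsilon p/4.
$$
Put $T=BY(Y'BY)^+Y'B$. By Woodbury's formula, for every vector $u$,
$$
u'A_*u=\min_v\{(u-Yv)'A(u-Yv)+c\,v'v\}\ge\min_v(u-Yv)'B(u-Yv)=u'(B-T)u.
$$
Hence $0\le B-T\le A_*$, and $\|B\|^2-2\tau\,\mathrm{tr}\,T\le\|A_*\|^2$.

Let $(\mu_i,v_i)$ be the eigenpairs of $Y'BY$ with $\mu_i>0$, so that $T=\sum_i\mu_i^{-1}BYv_iv_i'Y'B$. Each summand has trace at most $\tau$. By Lemma 3 (a), (b) and (3.1),
$$
\tau\,\mathrm{tr}\,T\le\varepsilon^2r\tau^2+\frac{20\tau}{\varepsilon p}\|BY\|^2\le C\varepsilon(\|B\|^2+p).
$$
It follows that $\|B\|^2\le\|A_*\|^2+C\varepsilon p\le5p$.

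By Lemma 3 (a) and (c), all but at most $2\varepsilon^2r$ eigenvalues of $T$ are bounded by
$$C(p+h\tau^2)/(\varepsilon p)\le C/\varepsilon+C\varepsilon\tau\le\tau/4.$$
Since $B\le A_*+T$, (3.3) shows that fewer than $r$ eigenvalues of $B$ exceed $3\tau/4$. Thus $f_r(A)=f_r(B)\le\|B\|$. Also
$$g_r(A)\ge g_r(A_*)\ge\mathrm{tr}\,A_*-2\sqrt{rp}.$$
These inequalities prove (3.4).

To remove assumption (3.3), we vary the number of observations set aside. Carry out the construction with $b_i=\varepsilon^{20i}N$ for $i=1,\ldots,\varepsilon^{-20}$, and attach the subscript $i$ to the resulting quantities. Note that $A_*$ does not depend on $i$.

Under (3.2), the number of eigenvalues of $A_*$ above $\tau_{i+1}/2$ is at most
$$16p/\tau_{i+1}^2=16\varepsilon^{-18}r_{i+1}\le32\varepsilon^2r_i\le r_i/4.$$
If (3.3) fails for some $i<\varepsilon^{-20}$, the eigenvalues in $(\tau_i/2,\tau_{i+1}/2]$ therefore contribute at least $r_i\tau_i^2/16=\varepsilon^{18}p/16$ to $\|A_*\|^2\le4p$. These intervals are disjoint. Hence (3.3) fails for at most $64\varepsilon^{-18}+1$ indices, which is a fraction less than $\varepsilon$ of them.

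Let $\xi$ be the fraction of indices for which the event of Lemma 3 fails, so that $E[\xi]\le\varepsilon$. Since $\ell_i^*\le p$, we obtain
$$
\varepsilon^{20}\sum_i\ell_i^*\le\|A_*-I\|^2+C\varepsilon p+\xi p.
$$
This is also true when (3.2) fails. We may thus take the infimum over $c$ and $\Lambda$, and then the expectation. By (2.6) and convexity, the average of the estimators $\widehat\Omega_i$ has the required risk. ■

### 3.2 Case of unattainable oracle risk

The lower bound holds even for well-conditioned covariance matrices and nonrandom competitors.

**Theorem 3** *There are absolute constants $c_0,C>0$ such that the following hold for $p\ge C$ and $n\le p$.*

(1) *For every symmetric estimator there is a $\Sigma$ with $I\le\Sigma\le10I$ such that*
$$
R(\Sigma,\widehat\Omega)-\inf_{\Omega>0\ \mathrm{diagonal}}L(\Sigma,\Omega)\ge c_0\,p\min\{1,\,p/n^2\}-Cn.
$$

(2) *For every $M\ge16$ there is a list $\mathcal F$ of at most $M$ positive definite matrices such that every symmetric estimator satisfies, for some $\Sigma$ with $I\le\Sigma\le10I$,*
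$$
R(\Sigma,\widehat\Omega)-\min_{\Omega\in\mathcal F}L(\Sigma,\Omega)\ge c_0\,p\min\{1,\,(\log M)/n^2\}-Cn.
$$

Since $c(V+c\Omega^{-1})^{-1}\to\Omega$ as $c\to\infty$, part (1) is a lower bound for (1.2). The diagonal matrices have $K=1+p\log p$. Combining the three theorems gives the following.

**Corollary 1** *Let $p\to\infty$.*

(1) *If $n^2/(p\log p)\to\infty$, then $\rho(n,p)=o(p)$. If $n^3/(p^2\log p)\to\infty$, this is attained by nonnegative definite estimators.*

(2) *If $n=O(\sqrt p)$, then $\liminf\rho(n,p)/p>0$.*

**Corollary 2** *Let $n\to\infty$ and $n/p\to0$. The minimax regret, maximized over all lists of $M$ fixed nonnegative definite matrices, is $o(p)$ if and only if $\log M=o(n^2)$.*

The proof of Theorem 3 hides the best target in the strength of many weak correlations. The scale $\sqrt p/n$ which appears is familiar from the detection of dense regression effects; see Ingster, Tsybakov and Verzelen (2010) and Kong and Valiant (2018).

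**Proof of Theorem 3.** Suppose that $U_1,\ldots,U_M$, $M\ge16$, are symmetric matrices of equal Frobenius norm such that
$$
\mathrm{tr}\,U_j=0,\qquad\|U_j\|_{op}\le1,\qquad\|U_i-U_j\|^2\ge p/2\quad(i\ne j). \tag{3.5}
$$
Put $\eta=\frac14\min\{1,\sqrt{\log M}/n\}$ and
$$
T_j=\tfrac34I+\eta U_j,\qquad\kappa=\frac{2\,\mathrm{tr}\,T_j}{4p+\mathrm{tr}[T_j^2]},\qquad\Omega_j=\tfrac12I-\tfrac\kappa4T_j.
$$
Then $I/2\le T_j\le I$. The number $\kappa\in[0.3,0.375]$ does not depend on $j$, and $\Omega_j>0$.

Let $J$ be uniform on $\{1,\ldots,M\}$ and write $T=T_J$. Let $B$ be an independent $p\times p$ matrix of independent $\mathcal N(0,1/p)$ entries. We use the prior distribution and the representation
$$
\Sigma=2I-T+T^{1/2}BB'T^{1/2},\qquad X=T^{1/2}BF+(2I-T)^{1/2}G,
$$
where $F$ and $G$ are independent standard normal $p\times n$ matrices. Always $\Sigma\ge I$. Moreover, $\Sigma\le10I$ when $\|B\|_{op}\le3$, and this event has probability at least $1-e^{-p/2}$.

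We may replace $\widehat\Omega$ by zero whenever $\|\widehat\Omega\|>2\sqrt p$, since this reduces the loss for all $\Sigma\ge I$. Its loss is then at most $Cp\|\Sigma\|_{op}^2$. The event $\|B\|_{op}>3$ thus contributes at most $C$ to the Bayes regret, and it suffices to bound the latter under the unrestricted prior.

Given $F$ and $J=j$, the entries of $X$ are jointly normal with covariance
$$S_j=2I+T_j\otimes(F'F/p-I_n)\ge I.$$
The Kullback-Leibler divergence between two such laws is at most
$$
\tfrac12\mathrm{tr}[S_i^{-1}(S_i-S_j)S_j^{-1}(S_i-S_j)]\le\tfrac12\|S_i-S_j\|^2\le2\eta^2p\,\|F'F/p-I_n\|^2.
$$
The last expression has expectation $2\eta^2n(n+1)\le(\log M)/4$. By Fano's inequality, every estimator of $J$ errs with probability at least $1/2$. Apply this to the index of the $\Omega_j$ nearest to $\widehat\Omega$. With $\Delta=\widehat\Omega-\Omega_J$, we get
$$
E\|\Delta\|^2\ge\tfrac18\min_{i\neq j}\|\Omega_i-\Omega_j\|^2\ge\kappa^2\eta^2p/256. \tag{3.6}
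$$

It remains to show that no estimator can make up for this error in another way. Put $H=\Sigma\Omega_J\Sigma-\Sigma$ and $\bar H=E[H\mid J,F,BF,G]$. Since $\Sigma\ge I$,
$$
L(\Sigma,\widehat\Omega)-L(\Sigma,\Omega_J)=\mathrm{tr}[(\Delta\Sigma)^2]+2\,\mathrm{tr}[\Delta H]\ge\|\Delta\|^2+2\,\mathrm{tr}[\Delta H].
$$
The Bayes regret is therefore at least $\frac12E\|\Delta\|^2-2E\|\bar H\|^2$.

We have $E[\Sigma\mid J]=2I$, and the second moments of the Wishart distribution give
$$
E[\Sigma\Omega_J\Sigma\mid J]=4\Omega_J+\{T\Omega_JT+\mathrm{tr}[T\Omega_J]\,T\}/p.
$$
The choice of $\kappa$ makes $\mathrm{tr}[T\Omega_J]=p\kappa$. Hence $E[H\mid J]=T\Omega_JT/p$, whose squared norm is at most $1/p$.

Given $J$, the matrix $H$ depends only on $BB'$. By rotation invariance, conditioning on $BF$ for given $F$ amounts to revealing $n$ of the $p$ independent columns of $B$. In the Hoeffding decomposition of a symmetric function of these columns, this conditioning retains the fraction $\binom nd/\binom pd\le n/p$ of the variance of order $d\ge1$. Consequently
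$$E\|\bar H\|^2\le1/p+(n/p)E\|H\|^2\le Cn.$$
With (3.6), this gives the bound in part (2) for any list satisfying (3.5).

Finally we construct such lists. Let $a=\lfloor p/2\rfloor$, and append a zero row and column if $p$ is odd. For part (1), take $U=\mathrm{diag}(z,-z)$ with $z\in\{-1,1\}^a$. The Gilbert-Varshamov bound provides at least $e^{a/8}$ vectors $z$ at mutual Hamming distance at least $a/4$. The resulting $\Omega_j$ are diagonal.

For part (2), take $U=\begin{pmatrix}0&O\\O'&0\end{pmatrix}$ with $O\in SO(a)$. By concentration of Haar measure (Meckes, 2019), $P(\mathrm{tr}\,O>a/2)\le e^{-c_1a^2}$ for an absolute $c_1>0$. A maximal set with $\mathrm{tr}[O_i'O_j]\le a/2$ for $i\neq j$ thus has at least $e^{c_1a^2}$ members, and it satisfies (3.5). Use $M$ of them, or all of them if there are fewer. In the latter case only $c_0$ changes, because $n\le p$. ■

## 4 Estimation of Covariance under Quadratic Loss

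Kubokawa and Inoue (2012) closed by asking for a ridge function which improves the standard estimator of $\Sigma$ at first order when $p>n$. If improvement is required for all $\Sigma$, the following elementary fact rules this out.

**Proposition 1** *Let $p>n$. If a symmetric estimator $\widehat\Sigma(X)$ has bounded risk over all $\Sigma>0$ under the loss $\mathrm{tr}[(\widehat\Sigma\Sigma^{-1}-I)^2]$, then its rank is at most $n$ almost surely. Its risk is then at least $p-n$ for every $\Sigma$.*

The infimum of this loss over the estimators $c(V+\lambda I)$ is always at most $p$, and it is zero at $\Sigma=I$. Thus the minimax regret is at least $p-n$ already for scalar ridge matrices.

**Proof.** Let $\Sigma=I-(1-e)uu'$, where $u$ is uniform on the unit sphere and $e\downarrow0$. Since $\|\widehat\Sigma u\|\le\sqrt e\,\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}\|$, bounded risk implies $E\|\widehat\Sigma u\|^2\to0$.

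We can write $X'X=W+ezz'$, where $z\sim\mathcal N_n(0,I)$ and $W$ is an independent $n\times n$ Wishart matrix with $p-1\ge n$ degrees of freedom. The marginal law of $X$ is invariant under left rotations. It therefore converges in total variation to a law equivalent to Lebesgue measure.

Let $\Pi$ project onto the orthogonal complement of the columns of $X$. Then $1-\|\Pi u\|^2\le e\,z'W^{-1}z\to0$. By rotation invariance in that complement,
$$
E[\|\widehat\Sigma u\|^2\mid X]\ge\|\widehat\Sigma\Pi\|^2\,E[\|\Pi u\|^2\mid X]/(p-n).
$$
Letting $e\downarrow0$ shows that $\widehat\Sigma\Pi=0$ almost everywhere. ■

## 5 Examples of Families

**Example 1** (Diagonal ridge matrices). The usual diagonal choice estimates $\mathrm{diag}(\Sigma)$. In the expansion of Kubokawa and Inoue (2012, Theorem 3), the leading term of the risk is the loss of a multiple of the inverse target, and this target can be far from the best.

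Let $\Sigma$ have unit diagonal. Suppose that a fraction $a$ of the variables form independent blocks of size $d$ with correlations $1/2$, and that the others are independent. The best multiple of $\mathrm{diag}(\Sigma)^{-1}$ has loss
$$p\,\frac{a(d-1)}{4+a(d-1)},$$
whereas the best diagonal matrix has loss at most $ap$. If $a$ is small and $ad$ is large, the difference is nearly $p$.

**Example 2** (Structured ridge matrices). Toeplitz ridge matrices have $K=O(p\log p)$. Ridge matrices of factor form with $d\ge1$ factors have $K=O(pd\log p)$. If $\Lambda$ or $\Lambda^{-1}$ has at most $a$ nonzero entries in unspecified positions, then $M\le p^{2a}$ and $K=O(a\log p)$. In each case Theorem 2 gives regret at most $o(p)$ when $K=o(N^2)$, whether or not $\Sigma$ has the structure.

**Example 3** (Nonlinear shrinkage after the best rescaling). Consider
$$
\Omega=\Lambda^{-1/2}\,\psi(\Lambda^{-1/2}V\Lambda^{-1/2})\,\Lambda^{-1/2}, \tag{5.1}
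$$
with an arbitrary diagonal $\Lambda>0$ and an arbitrary function $\psi\ge0$. This class contains nonlinear shrinkage of both the sample covariance matrix and the sample correlation matrix.

By interpolation, (5.1) equals $\Gamma\phi(V\Gamma)^2$, where $\Gamma=\Lambda^{-1}$ and $\phi$ is a polynomial of degree at most $N$. Hence (A1) holds with $K=O(p\log p)$. Theorem 1 applies when $V$ is computed from the first $\lceil(1-\varepsilon)n\rceil$ observations.

When $n=o(p)$, the whole sample may be used in this benchmark. The matrix
$$\Omega_0=\lim_{u\downarrow0}\psi(0)\,u\,(V+u\Lambda)^{-1}$$
satisfies $0\le\Omega_0\le\Omega$ and $\mathrm{rank}(\Omega-\Omega_0)\le n$. If $L(\Sigma,\Omega)\le p$, then $\mathrm{tr}[(\Omega-\Omega_0)\Sigma]\le2\sqrt{np}$, so that $L(\Sigma,\Omega_0)\le L(\Sigma,\Omega)+4\sqrt{np}$. Otherwise the zero matrix is better than $\Omega$. Both $\Omega_0$ and zero are limits of diagonal ridge estimators. Thus, if $n=o(p)$ and $n^2/(p\log p)\to\infty$, the estimator of Corollary 1 attains the oracle risk of the entire class (5.1) up to $o(p)$, uniformly in $\Sigma$.

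## 6 Concluding Remarks

For normal data and the invariant quadratic loss on the precision matrix, we have determined how large a family of estimators can be tuned with no assumption on the covariance matrix. For finite lists with $n\to\infty$ and $n=o(p)$, the boundary is $\log M\asymp n^2$. For diagonal ridge matrices with $n\asymp p^\delta$, the oracle risk is attainable to first order exactly when $\delta>1/2$.

Three points remain open. First, a factor $\sqrt{\log p}$ in the sample size separates the two parts of Corollary 1, and we have not proved an upper bound matching the rate in Theorem 3. Second, for $1/2<\delta\le2/3$ our estimator need not be nonnegative definite, and we do not know whether this can be avoided. Third, Step 1 is a nonconvex search and the constants have not been optimized, so the results establish statistical attainability and do not provide an efficient algorithm.

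## A Appendix

### A.1 Inequalities for normal random matrices

We use Gaussian concentration in the following form. An $a$-Lipschitz function of standard normal variables exceeds its mean, or its median, by more than $a\sqrt{2t}$ with probability at most $e^{-t}$. Its variance is at most $a^2$.

Let $S$ be a fixed matrix, and let $G$ be a standard normal matrix with $l$ columns. The $l$ singular values of $SG$, including any zeros, satisfy
$$
E[\sigma_1]\le\|S\|+\sqrt l\,\|S\|_{op},\qquad E[\sigma_l]\ge\|S\|-(\sqrt l+1)\|S\|_{op}. \tag{A.1}
$$
These are the inequalities of Gordon (1985), combined with $\|S\|-\|S\|_{op}\le E\|Sz\|\le\|S\|$ for a standard normal vector $z$.

**Lemma 4** *Let $u>0$. With probability at least $1-e^{-t}$, at most $2t/u^2$ singular values of $SG$ differ from $\|S\|$ by more than $(4\sqrt l+u)\|S\|_{op}$.*

**Proof.** Let $d(G)$ be the Euclidean distance from $(\sigma_1,\ldots,\sigma_l)$ to the cube of vectors whose coordinates are within $4\sqrt l\,\|S\|_{op}$ of $\|S\|$. By (A.1) and concentration, $P(d(G)=0)\ge1-2e^{-2}>1/2$. By Mirsky's inequality, $d$ is $\|S\|_{op}$-Lipschitz. Hence $d(G)^2\le2t\|S\|_{op}^2$ with probability at least $1-e^{-t}$. ■

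**Lemma 5** *Let $l=m$, $t=\varepsilon^2mr$ and $r\le j\le\varepsilon^2m$. Each of the inequalities*
$$
f_{2j}(SG)\le(1+2\varepsilon)\sqrt m\,f_j(S),\qquad f_j(SG)\ge(1-5\varepsilon)\sqrt m\,f_{j/\varepsilon^2}(S)
$$
*holds with probability at least $1-e^{-t}$.*

**Proof.** Delete the $2j$ largest singular values of $S$ to obtain $S_0$. Then $\|S_0\|\le f_j(S)$ and $\|S_0\|_{op}\le f_j(S)/\sqrt j$. Also $f_{2j}(SG)\le\|S_0G\|$. Concentration of $\|S_0G\|$ gives the first inequality.

For the second, let $S_1$ be $S$ with its $j/\varepsilon^2$ largest singular values reduced to the smallest of them. Then
$$\|S_1\|\ge f_{j/\varepsilon^2}(S),\qquad \|S_1\|_{op}\le\varepsilon\|S_1\|/\sqrt j.$$
Since $S_1$ is $S$ multiplied on the left by a contraction, $f_j(SG)\ge f_j(S_1G)$. The variance bound and (A.1) give
$$
E[f_j(S_1G)]\ge E\|S_1G\|-\sqrt j\,E\|S_1G\|_{op}\ge(1-3\varepsilon)\sqrt m\,\|S_1\|.
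$$
The function $f_j(S_1G)$ is $\|S_1\|_{op}$-Lipschitz, and $\|S_1\|_{op}\sqrt{2t}\le2\varepsilon\sqrt m\,\|S_1\|$. ■

### A.2 Reduction to a finite family

**Lemma 6** *Under* (A1), *with $p\ge11$, there is a subset $\mathcal F_0\subset\mathcal F$ of at most $e^{CK}$ members such that every $A\in\mathcal F$ has an $A^\circ\in\mathcal F_0$ satisfying*
$$
\|A\wedge\tau-A^\circ\wedge\tau\|\le1/(9p)\qquad\text{for all }0<\tau\le p.
$$

**Proof.** This is trivial for $k=0$, so let $k\ge1$. On each of the $M$ pieces, the entries of $(I+A)^{-1}$ lie in $[-1,1]$. They are ratios of polynomials in $\theta$ of degree at most $pD$, with a common denominator. Their positions relative to a grid of mesh $p^{-5}$ are determined by the signs of at most $Cp^7$ polynomials of that degree.

A collection of $u$ polynomials of degree at most $d$ in $k$ variables has at most $(Cdu)^k$ sign patterns, with zeros allowed (Warren, 1968; Pollack and Roy, 1993). Select one member of each piece for each pattern which occurs. This gives at most $e^{CK}$ matrices, and
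$$\|(I+A)^{-1}-(I+A^\circ)^{-1}\|\le p^{-4}.$$
The function $x\mapsto\min(x^{-1}-1,\tau)$ is $(p+1)^2$-Lipschitz on $(0,1]$. A Lipschitz function acts on symmetric matrices with the same constant in the Frobenius norm, which proves the assertion. ■

### A.3 Proofs of Lemmas 1, 2 and 3

**Proof of Lemma 1.** First fix a matrix $\bar A\ge0$. We show that (a)-(d) hold without the additive constants, except with probability $Ce^{-t}$.

For (a) and (b), apply Lemma 5 to $\bar AY_2$, and then, conditionally on $Y_2$, to $(Y_2'\bar A)Y_1$. The ranks involved are $r,2r,4r$ in (a), and $q,\varepsilon^2q,15r$ in (b).

For (c), delete the $2j$ largest eigenvalues of $\bar A$ to obtain $A_0$, and write $f=f_j(\bar A)$. Then
$$
\|A_0\|_{op}\le f/\sqrt j,\qquad\mathrm{tr}\,A_0\le\sqrt p\,f,\qquad|\mathrm{tr}\,A_0-g_j(\bar A)|\le\sqrt j\,f\le\varepsilon\sqrt p\,f.
$$
Apply Lemma 4 with $S=A_0^{1/2}$ and $u=\sqrt m$. By (2.2), all but at most $j$ singular values of $A_0^{1/2}Y_1$ lie within $5\varepsilon(\sqrt p\,f)^{1/2}$ of $(\mathrm{tr}\,A_0)^{1/2}$. Their squares lie within $C\varepsilon\sqrt p\,f$ of $g_j(\bar A)$. Restoring the deleted part adds a nonnegative definite matrix of rank at most $2j$. By interlacing, this creates at most $2j$ further exceptions.

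For (d), let $U$ contain the first $10r$ eigenvectors of $\bar A$, so that
$$Y_1'\bar AY_1\ge\lambda_{10r}(\bar A)\,Y_1'UU'Y_1.$$
Apply Lemma 4 with $S=I_m$, $G=Y_1'U$ and $u=\sqrt m/4$. Since $32t/m\le5r$, at least $5r$ singular values of $G$ are at least $\sqrt m/2$. This gives (d).

Now take a union bound over $\mathcal F_0$, and require also that $\|Y_i\|_{op}\le3\sqrt p$ for $i=1,2$. The total failure probability is at most $Ce^{CK-t}+2e^{-p/2}\le\varepsilon$. By Lemma 6, passing from $A^\circ$ to $A$ changes $Y_1'\bar AY_i$ by at most 1 in norm. It changes $\sqrt p\,f_j(\bar A)$, $g_j(\bar A)$ and $\lambda_j(\bar A)$ by at most 1. These errors are covered by the additive constants. ■

**Proof of Lemma 2.** Let $A_0$ be $A_1$ with its $q$ largest eigenvalues deleted. Let $\tilde A$ be the output of Step 2 before symmetrization. We claim that
$$
E\|\tilde A\|^2\le(1+C\varepsilon)\|A_0\|^2. \tag{A.2}
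$$

Under (A2-1), the matrix subtracted in Step 2 equals $Q(Z'Q)^+Z'A_1$ almost surely, where $Q$ is an orthonormal basis of the range of $A_1Y_3$. For this approximation, with $q+1<m<s-1$, Theorem 4.3 of Tropp et al. (2017) states that
$$
E\|\tilde A\|^2\le\Big(1+\frac{m}{s-m-1}\Big)\Big(1+\frac{q}{m-q-1}\Big)f_q(A_1)^2.
$$
This gives (A.2).

Under (A2-2), we have $u'\tilde Au=\min_v(u-Zv)'A_1(u-Zv)$. Let $U$ contain the first $q$ eigenvectors of $A_1$, and take $v=(U'Z)^+U'u$. Then $U'(u-Zv)=0$, so that
$$0\le\tilde A\le S'A_0S,\qquad S=I-Z(U'Z)^+U'.$$
Put $G=A_0^{1/2}Z(U'Z)^+$. Since $U'A_0=0$,
$$
\|\tilde A\|\le\|A_0^{1/2}SS'A_0^{1/2}\|=\|A_0+GG'\|\le\|A_0\|+\|G'G\|.
$$
The matrix $A_0^{1/2}Z$ is independent of $U'Z$. With $W=U'ZZ'U$, the normal fourth moments give
$$
E[\|G'G\|^2\mid W]=(\mathrm{tr}\,A_0)^2\,\mathrm{tr}[W^{-2}]+\|A_0\|^2\{(\mathrm{tr}[W^{-1}])^2+\mathrm{tr}[W^{-2}]\},
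$$
which is at most $2p\|A_0\|^2\,\mathrm{tr}[W^{-2}]$. Also
$$
E[\mathrm{tr}[W^{-2}]]=\frac{q(s-1)}{(s-q)(s-q-1)(s-q-3)}\le\frac{Cq}{s^2}.
$$
The choice of $r$ under (A2-2) gives $pq/s^2\le C\varepsilon^{10}$, and (A.2) follows.

In both cases $\tilde A-A_0$ has rank at most $q+s\le2\varepsilon^2p$. Hence
$$E|\mathrm{tr}[\tilde A-A_0]|\le\sqrt{q+s}\;E\|\tilde A-A_0\|\le C\varepsilon p.$$
Together with (A.2), this yields $E\|\tilde A-I\|^2\le\|A_0-I\|^2+C\varepsilon p$. Symmetrization does not increase the loss. ■

**Proof of Lemma 3.** For $A^\circ\in\mathcal F_0$, let $B^\circ=A^\circ\wedge\tau$. Apply Lemma 4 with $l=h$ and $u=\sqrt h$, both to $(B^\circ)^{1/2}$ and to $B^\circ$. Apart from at most $2t/h\le\varepsilon^2r$ indices in each inequality,
$$
\sigma_i\big((B^\circ)^{1/2}Y\big)\ge(\mathrm{tr}\,B^\circ)^{1/2}-5\sqrt{h\tau},\qquad\sigma_i(B^\circ Y)\le\|B^\circ\|+5\tau\sqrt h.
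$$
Concentration also gives $\|B^\circ Y\|\le\sqrt h\,\|B^\circ\|+\tau\sqrt{2t}$.

These inequalities hold for all of $\mathcal F_0$, together with $\|Y\|_{op}\le3\sqrt p$, except with probability at most $3e^{CK-t}+e^{-p/2}\le\varepsilon$. By Lemma 6, replacing $B^\circ$ with $B$ changes its trace and its norm by at most 1, and changes $Y'B^\circ Y$ and $B^\circ Y$ by at most 1 in norm. Since $h\tau\le3\varepsilon^2p$ and $\tau^2t\le hp$ by (3.1), assertions (a)-(c) follow. ■
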